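# Nearly Linear Dependence on the Capacity for the Capacitated Subtree of a Tree Problem with Inner Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The capacitated subtree of a tree problem (CSTP) asks for a most profitable rooted subtree whose total demand is at most $H$. Depth-first dynamic programming solves it in $O(nH)$ time. We ask whether the linear dependence on $H$ survives when $k$ further nodes have capacities of their own, a case for which the known algorithms are quadratic or almost quadratic in $H$. We give an exact algorithm that takes $O(nH\log^k H)$ time for every fixed $k$, and $nH^{1+o(1)}$ time whenever $k=o(\log H)$. It extends to access network design with few existing cables. This range of $k$ is best possible for pure dynamic programs, which apply only $\max$ and $+$ to the profits. For $2\le k\le 2\log H$, such programs need $\Omega(2^{k/4}H/\log^{13}H)$ operations on some trees with $O(k\log H)$ nodes. For any number of non-nested upper capacities, $O(nH^{3/2})$ operations suffice, and the exponent $3/2$ is optimal for pure dynamic programs.

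## 1. Introduction

Let $T$ be a rooted tree with a profit and a demand at each node, and let a concentrator of capacity $H$ stand at the root. CSTP is the problem of choosing which rooted subtree to serve. In this paper, $k$ other nodes also limit the demand that may pass through them. We call the result the *nested capacitated subtree of a tree problem* (NCSTP).

Such limits occur in a Local Access Telecommunication Network (LATN) when a feeder cable is already in the ground or a remote unit serves a branch (see Balakrishnan *et al.* [3]). Trees of depth two already include the knapsack problem with weight bounds on groups of items, for which Patel *et al.* [13] give approximation algorithms.

Cho [4] and Cho and Shaw [5], building on Johnson and Niemi [8], solve CSTP in $O(nH)$ time. Cho [4] also explains how a series of such computations solves the LATN design problem in $O(n^2H)$ time. Under the Strong Exponential Time Hypothesis, the exponent of $H$ cannot be lowered: subset sum has no $H^{1-\eta}2^{o(n)}$-time algorithm for any $\eta>0$ (Abboud *et al.* [1]).

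The depth-first method carries a single number, the demand served so far. The load of an inner node is the difference between two values of this number, so checking it appears to require remembering the earlier value. Previous work pays for this with a second factor of up to $H$.

- The bottom-up approach, which goes back to Lukes [12], takes $O(nH^2)$ time for general cable costs (Flippo *et al.* [6]).
- Shaw *et al.* [14] state a bound of $O(n\delta H)$ for cable expansion costs, where $\delta$ is the largest existing cable capacity.
- NCSTP can be solved in $O(nH)$ time plus $k$ $(\max,+)$-convolutions of length $H$. For polynomially bounded profits, Alman and Vassilevska Williams [2] have recently brought the exponent of a convolution slightly below 2.

Kumabe *et al.* [10] ask which constraints on a tree allow time linear in $H$. They treat constraints recognized by a tree automaton with a constant number of states, which does not cover capacities. We know of no earlier bound that is nearly linear in $H$ even for three capacitated branches.

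We solve NCSTP in time

$$2^{O(k)}\binom{\lceil\log H\rceil+\nu}{\nu}\,nH, \tag{1.1}$$

where $\nu\le k$ is the largest number of inner capacities on a path from the root. Logarithms are to base 2. The algorithm gives up the fixed depth-first order. It visits the branches roughly in increasing order of the capacity that the solution leaves unused in them, and then only a few digits of the earlier value have to be remembered. Using a precision proportional to the distance from the boundary is the idea of Whitney's decomposition [15], and our visiting order resembles Liu's order for pebbling trees [11].

We also prove that the exponential dependence on $k$ is necessary for pure dynamic programs in the range $k\le2\log H$. Hence $k=o(\log H)$ is exactly the range in which they achieve $nH^{1+o(1)}$ operations on all trees. This proof uses the rectangle method for tropical circuits (Jerrum and Snir [7], Jukna [9]).

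Section 2 formulates NCSTP, and Section 3 describes the algorithm. Section 4 proves its correctness and complexity. Section 5 applies it to LATN design. Section 6 contains the lower bound and the $O(nH^{3/2})$ algorithm, and Section 7 concludes.

## 2. Problem Description

Let $T$ have node set $V=\{0,1,\dots,n\}$ and root $0$. Write $p_j$ for the predecessor of $j$ and $T(j)$ for the complete subtree rooted at $j$. Node $j$ has an integer profit $c_j$ and a nonnegative integer demand $d_j$. For a set $X$ of nodes, $c(X)$ and $d(X)$ denote the corresponding sums.

We are given an integer $H\ge2$ and a set $K\subseteq V\setminus\{0\}$ of $k\ge1$ *marked* nodes, with integer bounds $0\le\underline b_u\le b_u\le H$ for $u\in K$. The lower bounds $\underline b_u$ will be useful in Section 5. Let $x_j=1$ mean that $j$ is served, and let $L_u=\sum_{j\in T(u)}d_jx_j$ be the *load* of $u$. NCSTP is the problem

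$$\max\ \sum_{j\in V}c_jx_j$$

subject to

$$x_0=1,\qquad x_{p_j}\ge x_j\quad(j\ne0),\qquad x\in\{0,1\}^V, \tag{2.1}$$

$$L_0\le H, \tag{2.2}$$

$$\underline b_u\le L_u\le b_u\quad(u\in K). \tag{2.3}$$

Put $\ell=\lceil\log H\rceil$ and $\Phi=\binom{\ell+\nu}{\nu}$. Arithmetic operations have unit cost.

**Settings.** A *setting* labels each marked node *unserved*, *low* or *high*. We delete $T(u)$ for every unserved $u$, and we discard the setting if a deleted marked node is labeled low or high or has $\underline b_u>0$. Within a setting, $K$ denotes the remaining marked nodes. These nodes, their ancestors and the root are *forced* to be served.

For $u\in K$, define

$$(a_u,\varepsilon_u)=\begin{cases}(\underline b_u-\frac12,\ +1)&\text{if $u$ is low}\\ (b_u+\frac12,\ -1)&\text{if $u$ is high,}\end{cases}\qquad \lambda_u=b_u-\underline b_u+1.$$

The *margin* of $u$ is $\rho_u=\varepsilon_u(L_u-a_u)$. Constraint (2.3) is equivalent to $0<\rho_u<\lambda_u$. The margins for the two labels add up to $\lambda_u$. Therefore every feasible $x$ *fits* some setting, meaning that it serves exactly the remaining marked nodes and

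$$\tfrac12\le\rho_u\le\lambda_u/2\qquad(u\in K). \tag{2.4}$$

**Blocks.** Deleting the links $(p_u,u)$ for $u\in K$ divides the tree into *blocks* $B_u$, one rooted at each $u\in K\cup\{0\}$. Let $\mathcal F_u$ be the family of subtrees of $B_u$ that are rooted at $u$ and contain all forced nodes of $B_u$. A vector that satisfies (2.1) and serves the forced nodes is the same as an independent choice of one member from each $\mathcal F_u$.

For an array $A$ indexed by $0,\dots,H$, with entries $-\infty$ allowed, let

$$(A*B_u)(h)=\max\{A(h-d(X))+c(X)\mid X\in\mathcal F_u,\ d(X)\le h\}.$$

The next lemma is the depth-first method of [4, 5, 8], started from an arbitrary array.

**Lemma 1.** *The array $A*B_u$ can be computed in $O(|B_u|H)$ time.*

*Proof:* Number the nodes of $B_u$ as $1,\dots,t$ in depth-first order, and let $last(j)$ be the largest number in the subtree of $j$. Form a network on $1,\dots,t+1$. It has an arc $j\to j+1$ that serves $j$ and, if $j$ is not forced, an arc $j\to last(j)+1$ that skips its subtree. The paths from $1$ to $t+1$ correspond to the members of $\mathcal F_u$.

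Place $A$ at node 1. A serving arc shifts an array by $d_j$ and adds $c_j$, and a skipping arc leaves it unchanged. Take entrywise maxima where arcs meet. □

## 3. Dynamic Programming Algorithm for NCSTP

We begin with the main idea. Suppose that three branches have capacity 400 each and that a solution gives them loads 399, 380 and 221. Let $h$ be the running load, and take the branches in this order.

After the first branch, we check $h\le400$ and record only that $h\ge390$. After the second, the test $h\le790$ proves that its load is at most 400. We now record that $h\ge700$, and the test $h\le1100$ settles the third branch. Rough records suffice because the capacity left unused so far is never much larger than what the next branch leaves unused. In the reverse order, the running load 601 would have to be recorded to within one unit.

The best order is not known in advance, so the dynamic program searches for it. Its tests are designed to accept only feasible solutions, whatever order is tried.

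Fix a setting. For $u\in K$, let $k_u$ be the number of marked nodes in $T(u)$, and put $k_0=|K|+1$. Define $w_u=16^{k_u}$. If $F$ is a set of marked proper descendants of $u$, none an ancestor of another, then $\sum_{f\in F}k_f\le k_u-1$. Hence

$$\sum_{f\in F}w_f\le w_u/16. \tag{3.1}$$

The *scales* are the powers of two from $\kappa_{\min}=2^{-4k-3}$ to $2^{\ell}$. A *state* consists of three things:

- a set $Z\subseteq K$ of *closed* nodes, which contains all marked descendants of its members;
- a stack of triples $(u,\kappa_u,\theta_u)$ for the *open* nodes, each a proper descendant of the one before it;
- a current scale $\kappa$.

The bottom of the stack is always $(0,\kappa_{\min},0)$, and the *height* counts the other entries. Let $top(Z)$ be the set of members of $Z$ with no proper ancestor in $Z$, and let $a(Z)=\sum_{f\in top(Z)}a_f$. Each state $s$ has an array $P_s$, indexed by the total demand $h$ chosen in the blocks of the closed nodes.

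The starting state has $Z=\emptyset$, height 0 and $\kappa=\kappa_{\min}$. If $(v,\kappa_v,\theta_v)$ is on top of the stack, the following moves are allowed. An array entry that fails a test is replaced by $-\infty$.

1. (Raise) If the height is less than $\nu$ and $\kappa<2^\ell$, double $\kappa$. The array is unchanged.

2. (Open) Choose a proper descendant $u\in K\setminus Z$ of $v$. Put $\kappa_u=\kappa$ and $\Delta_u=\kappa_uw_u$. Choose an integer multiple $\theta_u$ of $\Delta_u$ with
$$|\theta_u-\theta_v|\le3\kappa_uw_v. \tag{3.2}$$
Push $(u,\kappa_u,\theta_u)$ and apply the test
$$|h-a(Z)-\theta_u|\le\Delta_u. \tag{3.3}$$

3. (Close) Suppose that $v\ne0$ and that all marked proper descendants of $v$ are closed. Replace the array $A$ by $A*B_v$, put $Z'=Z\cup\{v\}$, pop the stack, and reset $\kappa$ to $\kappa_v$. Apply the test
$$2\Delta_v\le\varepsilon_v\bigl(h-a(Z')-\theta_v\bigr)\le\min\{10\Delta_v,\ \lambda_v-2\Delta_v\}. \tag{3.4}$$

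Every move increases $(|Z|,\text{height},\kappa)$ lexicographically. We consider only states that can be reached from the starting state by moves.

**Algorithm 1. Optimal_Value_NCSTP;**

```
begin
  P(h) := −∞ for h = 0,...,H;
  for each setting do
  begin
    set all entries of all arrays P_s to −∞;
    P_start(0) := 0;
    for each state s, in increasing order of (|Z|, height, κ), do
    begin
      for each move from s to s' do
        P_s' := max{P_s', result of applying the move to P_s};
      if Z = K then P := max{P, P_s * B_0};
    end
  end
  return max{P(h) | 0 ≤ h ≤ H};
end
```

An optimal solution is recovered by tracing back the maxima.

## 4. Correctness and Complexity of Algorithm 1

A *run* is a sequence of moves from the starting state to a state with $Z=K$, together with a member of $\mathcal F_u$ for each $u\in K\cup\{0\}$. It determines a vector $x$. It is *accepted* if its running load passes all the tests and its total demand is at most $H$. By construction, $P(h)$ is the largest profit of an accepted run of total demand $h$.

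At any moment of a run, define

$$D=h-a(Z)=\sum_{f\in top(Z)}\varepsilon_f\rho_f,\qquad I_u=\sum_{f\in top(Z)\cap T(u)}\varepsilon_f\rho_f\quad(u\notin Z).$$

The superscript "op" refers to the moment at which $u$ is opened, and "cl" to the moment just after it is closed.

**Lemma 2.** *The following hold along any initial part of a run.*

*(i) The difference $D-I_u$ is constant while $u$ is on the stack.*

*(ii) If $|\rho_f|\le12\Delta_f$ for all $f\in Z$, then $|I_u|\le\frac34\kappa w_u$ for every $u\in(K\cup\{0\})\setminus Z$.*

*(iii) If the hypothesis of (ii) and the test (3.3) hold when $u$ is opened, then*

$$\bigl|\varepsilon_u(D^{\rm cl}-\theta_u)-\rho_u\bigr|<2\Delta_u. \tag{4.1}$$

*Proof:* While $u$ is on the stack, only nodes of $T(u)$ are closed. Thus $top(Z)\setminus T(u)$ does not change, which proves (i).

We claim that $\kappa_f\le\kappa$ for every $f\in top(Z)$ at all times. Raising and opening preserve this property. After $v$ is closed, $top(Z)$ consists of $v$ and of nodes that were already in $top(Z)$ when $v$ was opened. All of them have scale at most $\kappa_v$, which is the new current scale. This proves the claim. By (3.1),

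$$|I_u|\le12\kappa\sum_{f\in top(Z)\cap T(u)}w_f\le\tfrac34\kappa w_u,$$

which is (ii).

Finally, $D^{\rm cl}=D^{\rm op}-I_u^{\rm op}+\varepsilon_u\rho_u$. The left side of (4.1) therefore equals $|D^{\rm op}-\theta_u-I_u^{\rm op}|$, which is at most $\Delta_u+\frac34\Delta_u$. □

**Theorem 1.** *When Algorithm 1 stops, $P(h)$ is the largest profit of a feasible solution with $L_0=h$, or $-\infty$ if there is none.*

*Proof:* We first show that an accepted run gives a feasible solution. We prove

$$0<\rho_u<\min\{12\Delta_u,\lambda_u\}$$

by induction on the order in which the nodes are closed. The induction hypothesis allows us to apply Lemma 2(iii) to $u$. Then (4.1) and (3.4) give the required inequalities. Hence (2.3) holds.

Conversely, let $x$ be feasible, and take a setting that it fits. For each $u\in K$, choose the power of two $\Delta_u$ with

$$4\Delta_u\le\rho_u<8\Delta_u,$$

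and put $\kappa_u=\Delta_u/w_u$. By (2.4), $\frac18\le\Delta_u\le H$, so $\kappa_u$ is a scale.

We construct a run for $x$. Let $v$ be on top of the stack. If $v$ has marked proper descendants that are not closed, choose one of them, $u$, with the smallest $\kappa_u$. Raise the scale to $\kappa_u$ and open $u$ with $\theta_u=\Delta_u\lfloor D/\Delta_u\rfloor$. Otherwise close $v$, or stop if $v=0$. The hypothesis of Lemma 2(ii) holds throughout.

*The raises are allowed.* The height is less than $\nu$, since $u$ and the marked nodes on the stack lie on one path from the root. At the start, the current scale is $\kappa_{\min}$. At any later choice, it is the scale of the node just opened or just closed. That node was selected as a minimizer from a set containing $u$. So the current scale is at most $\kappa_u$.

*The opening is allowed and its test is passed.* The choice of $\theta_u$ gives (3.3). Let $D^{\rm op}$ and $I_v^{\rm op}$ refer to the opening of $v$; both are zero if $v=0$. By Lemma 2(i),

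$$\theta_u-\theta_v=(\theta_u-D)+I_v-I_v^{\rm op}+(D^{\rm op}-\theta_v).$$

Using $\kappa_v\le\kappa_u$, $w_u\le w_v/16$ and Lemma 2(ii), we obtain

$$|\theta_u-\theta_v|\le\left(\tfrac1{16}+\tfrac34+\tfrac34+1\right)\kappa_uw_v<3\kappa_uw_v.$$

*The closing test is passed.* By (4.1), the quantity tested when $u$ is closed lies between $\rho_u-2\Delta_u\ge2\Delta_u$ and $\rho_u+2\Delta_u<10\Delta_u$. Moreover, (2.4) gives

$$\rho_u+2\Delta_u\le2\rho_u-2\Delta_u\le\lambda_u-2\Delta_u.$$

Thus the run is accepted. □

**Theorem 2.** *Algorithm 1 takes $2^{O(k)}\Phi\,nH$ time. In particular:*

- *for fixed $k$, it takes $O(nH\log^\nu H)$ time;*
- *for each $\eta>0$, it takes $O(C_\eta^k\,nH^{1+\eta})$ time, with $C_\eta$ depending only on $\eta$;*
- *for $k=o(\log H)$, it takes $nH^{1+o(1)}$ time.*

*Proof:* There are at most $3^k$ settings. Fix one. There are at most $3^k$ choices for $Z$ and the open nodes $u_1,\dots,u_r$, whose order is determined by ancestry. Put $u_0=0$.

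The sequence $\kappa_{u_1},\dots,\kappa_{u_r},\kappa$ is nondecreasing, and its last two terms are equal if $r=\nu$. There are $\ell+4k+4$ scales, so the number of such sequences is at most

$$\binom{\ell+4k+4+\nu}{\nu}=\sum_{j=0}^{\nu}\binom{\ell}{j}\binom{4k+4+\nu}{\nu-j}\le2^{5k+4}\,\Phi.$$

Given the scales and $\theta_{u_{i-1}}$, condition (3.2) leaves at most $7w_{u_{i-1}}/w_{u_i}$ choices for $\theta_{u_i}$. These ratios telescope, so all the $\theta$'s together have at most $7^k16^k$ choices. Hence there are $2^{O(k)}\Phi$ states.

A state is the source of at most one raise and one close, and the target of at most one open. Each move takes $O(nH)$ time by Lemma 1. This proves the bound.

For fixed $k$, we have $\Phi=O(\log^\nu H)$. For any $\gamma>0$, the binomial theorem gives $\Phi\le(1+\gamma)^{\ell+\nu}\gamma^{-\nu}$. Taking $1+\gamma=2^\eta$ proves the second assertion, and the third follows from it. □

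Cho [4] notes that his algorithm and that of [8] together give the bound $n\min\{C^*,H\}$ for CSTP, where $C^*$ is the optimal value. For nonnegative profits and upper capacities, this also extends.

**Theorem 3.** *A feasible instance of NCSTP with all $c_j\ge0$ and all $\underline b_u=0$ can be solved in $2^{O(k)}\Phi\,n\min\{C^*+1,H\}$ time.*

*Proof:* Use only the labels unserved and high, and put $\lambda_u=\infty$. The second half of the proof of Theorem 1 still gives an accepted run for every feasible $x$.

Now alter the two tests. On opening $u$, replace $h$ by $\max\{h,\ a(Z)+\theta_u-\Delta_u\}$. On closing $u$, require only $h\le a(Z')+\theta_u-2\Delta_u$. At the end, require $h\le H$. Previously accepted runs are unaffected, and $h$ is always at least the true running load.

Consider a run accepted under the new rules. Let $F$ be $top(Z)\cap T(u)$ at the opening of $u$. The demand added while $u$ is open is at most the increase in $h$, so

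$$L_u-\sum_{f\in F}L_f\le a_u-\sum_{f\in F}a_f-\Delta_u.$$

By induction on the closing order, $L_u<a_u$, that is, $L_u\le b_u$. So the run is feasible.

All updates are now nondecreasing in $h$, and all tests are upper bounds on $h$. We may therefore index the arrays by profit and store the least $h$. Truncating accumulated profits at $U$ computes $\min\{C^*,U\}$ in $2^{O(k)}\Phi\,nU$ time. Double $U$ until the answer is less than $U$, and switch to Algorithm 1 if $U$ exceeds $H$. □

## 5. Generalized Version with Existing Cables

We consider the following LATN design problem, with $d_j\le H$ for all $j$. The nodes are to be partitioned into subtrees, called *areas*. Each area $X$ has $d(X)\le H$ and a concentrator at some node $i\in X$. It costs

$$\psi_i(d(X))+\sum_{j\in X}e_{ij},$$

where the tables $\psi_i$ and the assignment costs $e_{ij}$ are arbitrary and finite. The total cost is to be minimized. Cable costs that are affine in the load can be included in the $e_{ij}$.

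In addition, there are $k$ *special* links. A special link inside an area costs $\varphi(y)$, where $y$ is the demand that it carries toward the concentrator. The function $\varphi$ depends on the link. It is affine or $+\infty$ on each of at most $\mu$ intervals that partition $\{0,\dots,H\}$. An existing cable with fixed and variable expansion costs, as in [3], has $\mu=2$.

**Theorem 4.** *This problem can be solved in $(2\mu)^{O(k)}\binom{\ell+k}{k}n^2H$ time. For fixed $k$ and $\mu$, this is $O(n^2H\log^kH)$.*

*Proof:* Let $g(v)$ be the optimal cost for $T(v)$. Let $g(v,i)$ be the optimal cost when the area of $v$ has its concentrator at $i\in T(v)$, so that $g(v)=\min_i g(v,i)$. We process the nodes $v$ from the leaves upward. If $x$ describes the area of $v$, then the rest of $T(v)$ costs

$$\sum_{z\in T(v)\setminus\{v\}}g(z)(x_{p_z}-x_z). \tag{5.1}$$

Reroot $T(v)$ at $i$, and force the path from $i$ to $v$. Mark the end farther from $i$ of each special link. In each setting, also choose for every served marked node an interval on which its $\varphi$ is affine, and use it as $[\underline b_u,b_u]$. All costs other than $\psi_i$ are then affine in $x$. By Theorems 1 and 2, with $k$ in place of $\nu$, we obtain $g(v,i)$ in $O(NnH)$ time. Here $N=(2\mu)^{O(k)}\binom{\ell+k}{k}$ bounds the total number of moves and final steps.

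As in [4, Section 5], we save a factor $n$ by reusing the computation as $v$ moves from $i$ toward node 0. Passing from $v$ to $p_v$ attaches $Q=T(p_v)\setminus T(v)$ below $v$ in the rerooted tree, with $p_v$ forced. By (5.1), the only old node whose profit changes is $v$, which is forced. Suppose that none of the new links is special. Then the settings, states and moves stay the same, and $Q$ joins the block $B$ that contains $v$.

Every run applies $B$ exactly once. For each move or final step that applies $B$, let $A$ be the incoming array. Let $A'(h)$ be the best value of the rest of the run, including the tests and $-\psi_i$, when the load after $B$ is $h$. The arrays $A'$ are found in $O(NnH)$ time by running the recursions backward. Neither $A$ nor $A'$ depends on $B$. Up to the constant terms of the costs, $-g(v,i)$ is the maximum of $(A*B)(h)+A'(h)$ over these moves and all $h$.

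When $Q$ is attached, $A*B$ is replaced by $(A*B)*Q$ plus a constant. By Lemma 1, all these updates take $O(N|Q|H)$ time. We recompute from scratch only at $v=i$ and at the at most $k$ steps that bring in a special link. The total for each $i$ is thus $O((k+1)NnH)$. □

## 6. Hard Examples and Lower Bound

Fix the tree, the demands and the capacities. A *pure dynamic program* is a circuit of binary $\max$ and $+$ gates whose inputs are profits and real constants, and whose output is the optimal value for all nonnegative integer profits. Its size is its number of gates. Algorithm 1 is such a program, and so is the following algorithm.

**Theorem 5.** *If $\nu=1$ and all $\underline b_u=0$, then NCSTP has a pure dynamic program that runs in $O(nH^{3/2})$ time, for any $k$.*

*Proof:* Shrink each marked subtree $T(u)$ to a leaf and use the network of Lemma 1, forcing only the root. The arc that serves this leaf must combine its array $A$ with all subtrees $X$ rooted at $u$ that have $d(X)\le b_u$. Put $W=\lceil\sqrt H\rceil$.

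For the subtrees with $d(X)>b_u-W$, tabulate the best profit for each exact demand by Lemma 1. Then try the at most $W$ relevant demands directly, in $O(HW)$ time.

For the others, restrict $A$ in turn to each window $tW\le h<(t+1)W$. Apply Lemma 1 to $T(u)$, and keep the entries with $h\le tW+b_u$. This admits every $X$ with $d(X)\le b_u-W$ and no $X$ with $d(X)>b_u$. There are $O(\sqrt H)$ windows, each costing $O(|T(u)|H)$. □

**Theorem 6.** *For every sufficiently large $H$ and every $k$ with $2\le k\le2\log H$, there is an instance of depth two with $O(k\log H)$ nodes, $\nu=1$ and all $\underline b_u=0$, for which every pure dynamic program has size $\Omega(2^{k/4}H/\log^{13}H)$.*

*Proof:* **The demands.** Let $m=\lceil C\log H\rceil$ for a large constant $C$. Choose a prime $q$ with $\sqrt H/(4km)\le q\le\sqrt H/(2km)$. We need pairs $(\alpha_j,\beta_j)\in\{1,\dots,q\}^2$, for $j=1,\dots,m$, with the following property.

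> (U) Let $J$ be any set of at least $m/3$ indices. For a uniformly random subset of $J$, the sum of the pairs takes any given value modulo $q$ with probability at most $2/q^2$. Consequently, the sum of the $\alpha_j$ takes any given value with probability at most $2/q$.

Choose the pairs at random. For a nonzero $\xi\in\mathbb Z_q^2$, call $j$ *bad* if $\xi\cdot(\alpha_j,\beta_j)/q$ is at distance less than $1/20$ from an integer. This has probability at most $1/9$. By Hoeffding's inequality and a union bound, some choice has at most $m/6$ bad indices for every nonzero $\xi$. Each nontrivial Fourier coefficient of the random sum in (U) then has modulus at most $\cos(\pi/20)^{m/6}\le q^{-2}$. Fourier inversion gives (U).

Put $M=kmq+1\le\sqrt H$. The root has $k$ marked successors of demand zero. Each of them has a *group* of $m$ leaves, with demands $M\alpha_j+\beta_j$. Only leaves receive profits, and we identify a solution with its set $x$ of served leaves. Every $\beta$-sum is less than $M$, so the demand of a set determines both its $\alpha$-sum and its $\beta$-sum.

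The $\alpha$-sum of a uniform subset of a group is symmetric about its mean. Hence there is an integer $\tau$ such that this sum equals $\tau$ with probability at least $1/(2mq)$ and is at most $\tau$ with probability at least $1/2$. Give each marked node the capacity $M\tau+M-1$. This restricts the $\alpha$-sum of its group to at most $\tau$.

**A random solution.** Declare each group *tight* or *loose* by an independent fair coin, and let $S$ be the set of tight groups. Independently in each group, choose a uniform subset conditioned on having $\alpha$-sum equal to $\tau$ if the group is tight, and at most $\tau$ if it is loose. Relative to the uniform distribution, the density is at most $2mq$ for a tight group and at most 2 for a loose group. Let $x$ be the union of the chosen subsets.

We have $k/2\le|S|<k$ with probability at least $1/4$, and always $d(x)<M^2\le H$. So for some $\Gamma<H$, the event

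$$\mathcal E=\{k/2\le|S|<k,\ d(x)=\Gamma\}$$

has probability at least $1/(4H)$. Set $d_0=H-\Gamma$. The feasible sets of leaves are closed under taking subsets, and those of demand $\Gamma$ are maximal.

**The circuit.** Take a pure dynamic program of size $\sigma$ in which every gate leads to the output. Multiplying the profits by a large integer shows that we may set all constants to zero. Each gate then *produces* a family of multisets of leaves. The input $c_j$ produces $\{j\}$, a constant produces $\emptyset$, a $\max$ gate takes the union of two families, and a $+$ gate takes all sums of one member from each.

Using unit vectors as profits shows that the output produces only sets. Using 0-1 vectors shows that these sets are feasible and include every maximal feasible set.

The *scope* of a gate is the set of leaves whose profits lead to it. The two inputs of a $+$ gate have disjoint scopes, since the output produces only sets. For each leaf $j$, introduce an idle input that has scope $\{j\}$ and produces $\emptyset$. By adding idle inputs and removing gates of empty scope, we arrange that both inputs of each $\max$ gate have the same scope, and that the output has full scope. The size becomes $O(km\sigma)$.

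A *derivation* of a produced set follows one input at each $\max$ gate and both inputs at each $+$ gate. Contracting its $\max$ gates and suppressing its root gives an unrooted tree. The leaves of this tree are the $km$ leaves of $T$, and its inner vertices have degree three.

An edge of this tree divides the leaves into two parts: the scope of a gate, and the rest. An inner vertex divides them into three parts: the scopes of the two inputs of a $+$ gate, and the rest. We call such a partition, together with its gate, a *split*. The circuit has $O(km\sigma)$ splits.

For a split, let $R$ be the family of sets of demand $\Gamma$ that have a derivation through its gate. If $x,x'\in R$ and $Y$ is one of the parts, exchanging subderivations shows that $(x\setminus Y)\cup(x'\cap Y)$ is produced, and hence feasible. The same holds with $x$ and $x'$ interchanged. Comparing these two sets with the capacities gives two facts.

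- (a) The $\alpha$-sum and the $\beta$-sum of $x\cap Y$ are the same for all $x\in R$.
- (b) For a group $G$, the $\alpha$-sum of $x\cap Y\cap G$ is the same for all $x\in R$ whose $\alpha$-sum in $G$ is $\tau$.

**Three types of split.** A *cell* of $Y$ is a set $Y\cap G$ with at least $m/3$ members, where $G$ is a group. It is tight or loose according to $G$. Let $J(Y)$ be the set of groups with more than $2m/3$ members in $Y$. Given $S$, we define three types.

1. There are three parts. Each has a cell, and at least two have loose cells.
2. There are two parts. Each has a loose cell, and some tight group has a cell in both.
3. There are two parts. Each has a loose cell, and one part $Y$ has $J(Y)\subseteq S$ and $|J(Y)|\ge k/4$.

We claim that if $k/2\le|S|<k$, then every derivation contains a split of one of these types.

Call an edge *central* if both of its sides have a loose cell. In a tree of maximum degree three, some edge has at least a third of a given loose group on each side. So central edges exist. Take a maximal path of central edges, and suppose that types 1 and 2 do not occur. Then the branches hanging from the inner vertices of the path have no cells.

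Consider a tight group. The number of its members to the left of an edge of the path is always less than $m/3$ or greater than $2m/3$. It grows by less than $m/3$ from one edge to the next, so it cannot pass from the first range to the second. Thus more than $2m/3$ members of the group lie beyond one of the two end edges. For one end edge, the outer side $Y$ therefore has at least $k/4$ tight groups in $J(Y)$.

Since $Y$ has a cell, it is not a single leaf, and it consists of two branches. By maximality of the path, neither branch has a loose cell. Hence every loose group has fewer than $2m/3$ members in $Y$, and $J(Y)\subseteq S$. This end edge has type 3, which proves the claim.

**Counting.** Fix a split and condition on $S$. To bound the probability that $x\in R$, choose the cells named in the type. Replace the distribution on their groups by the uniform distribution, pay the density factor, and apply (U). The chosen cells are disjoint.

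For type 1, once everything outside the three cells is fixed, (a) prescribes both sums on each cell. The probability is at most

$$8mq\,(2/q^2)^3=64m/q^5.$$

For type 2, (b) prescribes the $\alpha$-sums on the two tight cells. Once everything outside the two loose cells is fixed, (a) prescribes both sums on each of those. The probability is at most

$$8mq\,(2/q)^2(2/q^2)^2=128m/q^5.$$

For type 3, applying (a) to the two loose cells gives the bound $4(2/q^2)^2=16/q^4$. In addition, $J(Y)$ depends only on the split. So a fixed split has type 3 with probability at most $2\cdot2^{-k/4}$ over the choice of $S$.

On the event $\mathcal E$, the set $x$ is produced, so the claim applies to a derivation of $x$. A union bound over all splits gives

$$\frac1{4H}\le O(km\sigma)\left(\frac m{q^5}+\frac{2^{-k/4}}{q^4}\right).$$

Since $q\ge\sqrt H/(4km)$ and $2^{k/4}\le\sqrt H$, we conclude that $\sigma=\Omega\bigl(2^{k/4}H/(k^6m^7)\bigr)$. Both $k$ and $m$ are $O(\log H)$. □

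For any fixed $0<\eta<2$, taking $k=\lceil\eta\log H\rceil$ forces $H^{1+\eta/4-o(1)}$ operations on a tree with $O(\log^2H)$ nodes. Thus the condition $k=o(\log H)$ in Theorem 2 cannot be relaxed for pure dynamic programs. Taking $k=\lfloor2\log H\rfloor$ shows that the exponent $3/2$ in Theorem 5 is optimal for them.

## 7. Conclusions

The $O(nH)$ bound for CSTP survives any fixed number of inner capacities, at the cost of logarithmic factors. The same holds for the $O(n^2H)$ bound for LATN design with a fixed number of existing cables. The dependence on $H$ remains $H^{1+o(1)}$ for $o(\log H)$ inner capacities, and no pure dynamic program extends this range.

The constants in our factor $2^{O(k)}$ are large, and we have not tested the algorithm computationally. Theorem 6 does not apply to algorithms that use other operations on the profits, such as those of [2]. We leave open the smallest possible power of $\log H$ for fixed $k$, and the exponent of $H$ for many capacities nested to a fixed depth $\nu\ge2$.

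## References

[1] Abboud, A., Bringmann, K., Hermelin, D., and Shabtay, D., "SETH-Based Lower Bounds for Subset Sum and Bicriteria Path," *ACM Transactions on Algorithms*, Vol. 18, No. 1, 2022.

[2] Alman, J. and Vassilevska Williams, V., "Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs," arXiv:2610.06783, 2026.

[3] Balakrishnan, A., Magnanti, T.L., and Wong, R.T., "A Decomposition Algorithm for Local Access Telecommunications Network Expansion Planning," *Operations Research*, Vol. 43, pp. 58-76, 1995.

[4] Cho, G., "A Pseudopolynomial-time Algorithm for Solving a Capacitated Subtree of a Tree Problem in a Telecommunication System," *Journal of the Korean Institute of Industrial Engineers*, Vol. 22, No. 3, 1996.

[5] Cho, G. and Shaw, D.X., "A Depth-First Dynamic Programming Algorithm for the Tree Knapsack Problem," *INFORMS Journal on Computing*, Vol. 9, pp. 431-438, 1997.

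[6] Flippo, O.E., Kolen, A.W.J., Koster, A.M.C.A., and van de Leensel, R.L.M.J., "A Dynamic Programming Algorithm for the Local Access Telecommunication Network Expansion Problem," *European Journal of Operational Research*, Vol. 127, pp. 189-202, 2000.

[7] Jerrum, M. and Snir, M., "Some Exact Complexity Results for Straight-Line Computations over Semirings," *Journal of the ACM*, Vol. 29, pp. 874-897, 1982.

[8] Johnson, D.S. and Niemi, K.A., "On Knapsacks, Partitions, and a New Dynamic Programming Technique for Trees," *Mathematics of Operations Research*, Vol. 8, pp. 1-14, 1983.

[9] Jukna, S., "Lower Bounds for Tropical Circuits and Dynamic Programs," *Theory of Computing Systems*, Vol. 57, pp. 160-194, 2015.

[10] Kumabe, S., Maehara, T., and Sin'ya, R., "Linear Pseudo-Polynomial Factor Algorithm for Automaton Constrained Tree Knapsack Problem," arXiv:1807.04942, 2018.

[11] Liu, J.W.H., "An Application of Generalized Tree Pebbling to Sparse Matrix Factorization," *SIAM Journal on Algebraic and Discrete Methods*, Vol. 8, pp. 375-395, 1987.

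[12] Lukes, J.A., "Efficient Algorithm for the Partitioning of Trees," *IBM Journal of Research and Development*, Vol. 18, pp. 217-224, 1974.

[13] Patel, D., Khan, A., and Louis, A., "Group Fairness for Knapsack Problems," arXiv:2006.07832, 2020.

[14] Shaw, D.X., Cho, G., and Chang, H., "A Depth-First Dynamic Programming Procedure for the Extended Tree Knapsack Problem in Local Access Network Design," *Telecommunication Systems*, Vol. 7, pp. 29-43, 1997.

[15] Whitney, H., "Analytic Extensions of Differentiable Functions Defined in Closed Sets," *Transactions of the American Mathematical Society*, Vol. 36, pp. 63-89, 1934.
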